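# A Leave-One-Out Proof of the Oracle Property for Varying Coefficient Models in Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Varying coefficient (VC) models let the effect of a covariate on a conditional quantile change with an index variable. Noh, Chung and Van Keilegom showed that a spline estimator with a one-step group SCAD penalty finds the relevant covariates of such a model and estimates their coefficient functions at the optimal rate. In this paper, we give a short and elementary proof of their theorem. The argument rests on the fact that a linear fit with $N$ parameters passes through at most $N$ observations. Adding one observation to the sample turns this fact into a risk bound of order $N/n$, which covers both the initial and the penalized estimator. Selection consistency then follows by counting the errors near zero. No empirical process bound, exponential inequality or random matrix estimate is needed. Finally, the proof relaxes the smoothness condition from $r>3/2$ to $r>1/2$.

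## 1 Introduction

Varying coefficient (VC) models keep the interpretation of a linear model while allowing its coefficients to be functions. In quantile regression, Kim [10] estimated these functions by polynomial splines and obtained the optimal rate of convergence. Noh et al. [14] added a groupwise SCAD penalty [5] in the one-step form of Zou and Li [18]. Their main theorem states that the resulting estimator removes exactly the irrelevant covariates and retains the optimal rate.

The difficulty is that the check loss is piecewise linear while the number of parameters grows with the sample size. Noh et al. [14] dealt with it through three probabilistic results of Kim [10]: the rate of the initial estimator, a bound on the eigenvalues of the sample Gram matrix, and a uniform expansion of the empirical loss. The expansion requires a partition of the parameter set and Bernstein's inequality, following He and Shi [8].

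The shortest route known to us for rates of this kind uses symmetrization and the contraction theorem for Rademacher processes [12]. Examples are Belloni and Chernozhukov [1] and, for the group LASSO, Kato [9]. Chinot et al. [2] treated general convex Lipschitz losses. Both routes control the supremum of an empirical process, and the main work is done by the theorem invoked for that purpose.

We show that this step can be removed. We add one observation to the sample and ask which values of its response the new fit would interpolate. These values form an interval, and the interval contains both the old and the new prediction. Since at most $N$ of the $n+1$ observations are interpolated, its expected length is $O(N/n)$. This bounds the excess risk directly. Apart from three textbook properties of B-splines, the whole proof uses only convexity, exchangeability and Markov's inequality.

Several ingredients come from earlier work. The exact-fit property of regression quantiles, and their invariance when a response moves without crossing the fit, are due to Koenker and Bassett [11]. Li and Zhu [13] identified the number of interpolated points with the degrees of freedom. Bounding an expected risk by leaving one observation out is familiar in learning theory, as in Vapnik and Chapelle [16] and Zhang [17].

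The closest work to our argument is that of Gibbs et al. [6], who augmented a quantile regression by the test point and used exchangeability to obtain coverage errors of order $N/(n+1)$. Gibbs et al. [7] also related leave-one-out fits to dual variables. These results concern coverage. Our additional step converts the probability of interpolation into a length, and the length into a rate of estimation. We have not seen the resulting bound, Lemma A.1, in the literature.

For selection, we keep three ideas of Noh et al. [14]: the SCAD weights are eventually nonrandom, the estimator is compared with a copy in which irrelevant blocks are set to zero, and only observations with small errors can have residuals that change sign.

Section 2 describes the model and the estimator. Section 3 states the theorem and explains the idea of the proof, and Section 4 contains some closing remarks. The complete proof is in the Appendix.

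## 2 Methodology

### 2.1 Varying coefficient model

Let $(Y_i,U_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of $(Y,U,\mathbf X)$, where $U\in[0,1]$, $\mathbf X=(X^{(0)},\dots,X^{(p)})^\top$ and $X^{(0)}\equiv1$. For a fixed $0<\tau<1$, the model is

$$Y=\mathbf X^\top\boldsymbol\alpha(U)+e=\sum_{k=0}^pX^{(k)}\alpha_k(U)+e, \tag{2.1}$$

where $e$ is independent of $(U,\mathbf X)$ and has $\tau$th quantile zero. The covariates are labeled so that $\alpha_1,\dots,\alpha_s$ are nonzero functions and $\alpha_{s+1}=\dots=\alpha_p\equiv0$.

### 2.2 The one-step group SCAD estimator

Let $\boldsymbol\pi_k(u)\in\mathbb R^{q_k}$ be the vector of normalized B-splines of degree $d$ on $[0,1]$ with $b_{k,n}$ equally spaced interior knots, so that $q_k=b_{k,n}+d+1$. Put $N=\sum_{k=0}^pq_k$ and

$$\boldsymbol\Pi=\big(X^{(0)}\boldsymbol\pi_0(U)^\top,\dots,X^{(p)}\boldsymbol\pi_p(U)^\top\big)^\top\in\mathbb R^N .$$

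We split $\boldsymbol\gamma\in\mathbb R^N$ into the corresponding blocks $\boldsymbol\gamma_0,\dots,\boldsymbol\gamma_p$. The check loss $\rho(t)=2(\tau-I(t<0))t$ is convex and 2-Lipschitz. The initial estimator $\tilde{\boldsymbol\gamma}$ minimizes

$$l_0(\boldsymbol\gamma)=\sum_{i=1}^n\rho(Y_i-\boldsymbol\Pi_i^\top\boldsymbol\gamma), \tag{2.2}$$

and the estimator $\hat{\boldsymbol\gamma}$ of Noh et al. [14] minimizes

$$l(\boldsymbol\gamma)=l_0(\boldsymbol\gamma)+n\sum_{k=1}^p\nu_k\|\boldsymbol\gamma_k\|_2,\qquad \nu_k=p'_{\lambda_n}(\|\tilde{\boldsymbol\gamma}_k\|_2). \tag{2.3}$$

Here $p'_\lambda(x)=\lambda$ for $x\le\lambda$ and $p'_\lambda(x)=(a\lambda-x)_+/(a-1)$ for $x>\lambda$, with $a>2$ fixed. The estimated coefficient functions are $\hat\alpha_k=\boldsymbol\pi_k^\top\hat{\boldsymbol\gamma}_k$. The minimizers need not be unique, and our results hold for every choice of them.

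## 3 Asymptotic Properties

We write $a_n\approx a_n'$ when $a_n/a_n'$ stays between two positive constants for large $n$. As in [14], the numbers of knots have a common order, $b_{k,n}\approx b_n$. The assumptions below are those of [14], except that $r>3/2$ is required there.

**(A1)** For some $r>1/2$, every $\alpha_k$ belongs to $\mathcal H_r$. This is the class of functions on $[0,1]$ whose $m$th derivative is Hölder continuous with exponent $r-m$, where $m$ is the integer with $0<r-m\le1$.

**(A2)** The conditional density of $U$ given $\mathbf X$ satisfies $c_1\le f_{U|\mathbf X}\le c_2$ for constants $0<c_1\le c_2<\infty$.

**(A3)** For $k=1,\dots,p$, we have $\mathrm E(X^{(k)}|U)=0$ and $|X^{(k)}|<M$ almost surely, with $M$ a constant. The conditional covariance matrix of $(X^{(1)},\dots,X^{(p)})$ given $U$ lies between two fixed positive definite matrices.

**(A4)** The error has a density $f_e$ that is continuous at zero, with $0<f_e(0)<\infty$.

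We make explicit two conventions of [14]. The covariance condition in (A3) omits the constant $X^{(0)}$, and the spline degree is adequate for the smoothness, that is, $d\ge m$.

**Theorem 3.1** *Let (A1)–(A4) hold, and let $b_n\approx n^{1/(2r+1)}$, $\lambda_n\to0$ and $\lambda_n/(n^{-1/2}b_n)\to\infty$. Then*

*(a) with probability tending to one, $\hat\alpha_k\not\equiv0$ for $k=1,\dots,s$ and $\hat\alpha_k\equiv0$ for $k=s+1,\dots,p$;*

*(b) $\|\hat\alpha_k-\alpha_k\|_{L_2}=O_p(n^{-r/(2r+1)})$ for $k=0,1,\dots,s$.*

For $r>3/2$, this is Theorem 4.1 of [14]. The discussion paper prints the exponent in (b) as $1/(2r+1)$. The text following that theorem shows that the optimal exponent $-r/(2r+1)$ of Stone [15] is meant, and we prove this stronger statement.

The proof has three steps. Lemma A.1 bounds the excess risk of a penalized quantile fit over a compact convex set, for any bounded design. Lemma A.2 applies this bound to a ball of fixed radius, first without a penalty and then with one, and obtains the rates of $\tilde{\boldsymbol\gamma}$ and $\hat{\boldsymbol\gamma}$. Finally, on a small ball containing both estimators, all but $o_p(n\lambda_n)$ terms of $l_0$ are affine. Because $l_0$ has a minimum inside this ball, its Lipschitz constant there is $o_p(n\lambda_n)$. A penalty of slope $n\lambda_n$ therefore forces the irrelevant blocks to zero.

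## 4 Conclusion and Future Work

We derived the oracle property of the one-step group SCAD estimator from two counts. The number of zero residuals gives the rate, and the number of small errors gives the selection. Independence of $e$ and $(U,\mathbf X)$ is not essential. The same proof applies if $e$ has conditional $\tau$th quantile zero and a conditional density that lies between two positive constants on a fixed neighborhood of zero.

The argument bounds an expectation. It does not provide the exponential tails or Bahadur representations that empirical process methods can give, and Theorem 3.1 needs neither. It would be interesting to know whether a similar count can handle more covariates than observations.

## Appendix

We first prove the risk bound. It holds for any i.i.d. sample and any bounded measurable function $\boldsymbol\Pi\in\mathbb R^N$ of the covariates $(U,\mathbf X)$.

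**Lemma A.1** *Fix a compact convex set $\Theta\subset\mathbb R^N$, a point $\boldsymbol\gamma^0\in\Theta$ and a convex function $\Omega:\mathbb R^N\to[0,\infty)$ with $\Omega(\boldsymbol\gamma^0)=0$. Suppose that, given the covariates, $Y$ has a density that is at least $f_0>0$ on the interval $\{\boldsymbol\Pi^\top\boldsymbol\gamma:\boldsymbol\gamma\in\Theta\}$. Let $\mathcal M$ be the set of minimizers of $G=l_0+\Omega$ over $\Theta$, and let*

$$\mathcal R(\boldsymbol\gamma)=\mathrm E\{\rho(Y-\boldsymbol\Pi^\top\boldsymbol\gamma)-\rho(Y-\boldsymbol\Pi^\top\boldsymbol\gamma^0)\}.$$

*Then*

$$\mathrm E\max_{\boldsymbol\gamma\in\mathcal M}\mathcal R(\boldsymbol\gamma)\le\frac{2N}{f_0(n+1)}.$$

**Proof of Lemma A.1.** To break ties, let $S(H)$ denote the minimizer over $\Theta$ of a convex function $H$ that has the smallest Euclidean norm. This choice is local: *if $H'$ is convex and $H'-H$ is constant near $S(H)$, then $S(H')=S(H)$.* Indeed, $S(H)$ is a local, hence global, minimizer of $H'$ over $\Theta$. If $H'$ had a minimizer of smaller norm, then the points near $S(H)$ on the segment joining the two would minimize $H'$, hence $H$, and would also have smaller norm.

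Regard $(Y,U,\mathbf X)$ as an independent $(n+1)$th observation. With $\boldsymbol\gamma$ as the variable of minimization, define

$$\bar{\boldsymbol\gamma}=S\big(G+\rho(Y-\boldsymbol\Pi^\top\boldsymbol\gamma)\big),\quad \boldsymbol\gamma^+=S\big(G-2\tau\boldsymbol\Pi^\top\boldsymbol\gamma\big),\quad \boldsymbol\gamma^-=S\big(G+2(1-\tau)\boldsymbol\Pi^\top\boldsymbol\gamma\big).$$

Put $\bar t=\boldsymbol\Pi^\top\bar{\boldsymbol\gamma}$ and $t^\pm=\boldsymbol\Pi^\top\boldsymbol\gamma^\pm$. Note that $\bar{\boldsymbol\gamma}$ is symmetric in the $n+1$ observations, and that $t^\pm$ do not involve $Y$. (All quantities are measurable: $S(H)$ is the limit as $\eta\downarrow0$ of the unique minimizer of $H+\eta\|\cdot\|_2^2$ over $\Theta$, and $\max_{\mathcal M}\mathcal R$ is upper semicontinuous in the $(Y_i,\boldsymbol\Pi_i)$.)

*Step 1: the old and new predictions lie in $[t^-,t^+]$.* For $\boldsymbol\gamma\in\mathcal M$, the minimizing properties of $\boldsymbol\gamma$ and $\boldsymbol\gamma^+$ give

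$$0\le G(\boldsymbol\gamma^+)-G(\boldsymbol\gamma)\le2\tau(t^+-\boldsymbol\Pi^\top\boldsymbol\gamma).$$

Thus $\boldsymbol\Pi^\top\boldsymbol\gamma\le t^+$, and in the same way $\boldsymbol\Pi^\top\boldsymbol\gamma\ge t^-$.

On the open set $\{\boldsymbol\gamma:\boldsymbol\Pi^\top\boldsymbol\gamma<Y\}$, the functions defining $\bar{\boldsymbol\gamma}$ and $\boldsymbol\gamma^+$ differ by the constant $2\tau Y$. By locality, if either point lies in this set, the two points coincide. Hence $Y>\bar t$ if and only if $Y>t^+$, and then $\bar t=t^+$. Likewise, $Y<\bar t$ if and only if $Y<t^-$, and then $\bar t=t^-$. It follows that $\bar t\in[t^-,t^+]$ in all cases, and that

$$Y=\bar t\iff t^-\le Y\le t^+. \tag{A.1}$$

*Step 2: the interval is short.* Given all the covariates, any $N+1$ of the responses have a joint density, whereas their possible fitted values form a subspace of dimension at most $N$. So, almost surely, no $\boldsymbol\gamma$ fits more than $N$ observations exactly. By exchangeability, $P(Y=\bar t)\le N/(n+1)$. Conditioning on the first $n$ observations and on $(U,\mathbf X)$, and then using (A.1), we obtain

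$$f_0\,\mathrm E(t^+-t^-)\le P(t^-\le Y\le t^+)\le\frac N{n+1}. \tag{A.2}$$

*Step 3: the risk.* Let $D_i=\rho(Y_i-\boldsymbol\Pi_i^\top\bar{\boldsymbol\gamma})-\rho(Y_i-\boldsymbol\Pi_i^\top\boldsymbol\gamma^0)$ for $i=1,\dots,n+1$. These variables are bounded and identically distributed. By the definition of $\bar{\boldsymbol\gamma}$, their sum is at most $\Omega(\boldsymbol\gamma^0)-\Omega(\bar{\boldsymbol\gamma})\le0$, so $\mathrm ED_{n+1}\le0$. By Step 1 and the Lipschitz property of $\rho$, every $\boldsymbol\gamma\in\mathcal M$ satisfies

$$\rho(Y-\boldsymbol\Pi^\top\boldsymbol\gamma)-\rho(Y-\boldsymbol\Pi^\top\boldsymbol\gamma^0)\le D_{n+1}+2(t^+-t^-).$$

Integrate over the new observation, maximize over $\mathcal M$, and take the expectation over the first $n$ observations. The claim follows from (A.2). □

We now return to the setting of Theorem 3.1. Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Put $\delta_n=n^{-1/2}b_n$, so that

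$$\delta_n=o(\lambda_n),\qquad \delta_n\to0,\qquad b_n^{-r}\approx b_n^{-1/2}\delta_n\approx n^{-r/(2r+1)}.$$

We use three deterministic properties of B-splines.

* **(S1)** The entries of $\boldsymbol\pi_k(u)$ are nonnegative and sum to one [3, Chapter IX]. In particular, $\|\boldsymbol\pi_k(u)\|_2\le1$.
* **(S2)** For all $\mathbf v\in\mathbb R^{q_k}$, $\;cb_n^{-1}\|\mathbf v\|_2^2\le\|\boldsymbol\pi_k^\top\mathbf v\|_{L_2}^2\le Cb_n^{-1}\|\mathbf v\|_2^2$ [4, Chapter 5, Theorem 4.2].
* **(S3)** If $\alpha_k\in\mathcal H_r$ and $d\ge m$, then $\sup_u|\boldsymbol\pi_k(u)^\top\boldsymbol\gamma_k^0-\alpha_k(u)|\le Cb_n^{-r}$ for some $\boldsymbol\gamma_k^0$ [3, Chapter XII].

Let $\boldsymbol\gamma^0$ have the blocks given by (S3), with $\boldsymbol\gamma_k^0=\mathbf 0$ for $k>s$. By (S2) and (S3),

$$\|\boldsymbol\pi_k^\top\boldsymbol\gamma_k-\alpha_k\|_{L_2}\le Cb_n^{-1/2}\|\boldsymbol\gamma-\boldsymbol\gamma^0\|_2+Cb_n^{-r}. \tag{A.3}$$

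Write $\Delta(\boldsymbol\gamma)=\boldsymbol\Pi^\top\boldsymbol\gamma-\mathbf X^\top\boldsymbol\alpha(U)$, so that the residual is $e-\Delta(\boldsymbol\gamma)$. By (S1) and (A3), $\|\boldsymbol\Pi\|_2\le K:=(1+pM^2)^{1/2}$. Together with (S3), this gives

$$|\Delta(\boldsymbol\gamma)|\le K\|\boldsymbol\gamma-\boldsymbol\gamma^0\|_2+Cb_n^{-r}. \tag{A.4}$$

By (A3), the matrix $\mathrm E(\mathbf X\mathbf X^\top|U)$ is block diagonal with eigenvalues bounded away from zero. By (A2), the density of $U$ is at least $c_1$. Hence (S2) yields

$$\mathrm E(\boldsymbol\Pi^\top\mathbf v)^2\ge c\sum_{k=0}^p\|\boldsymbol\pi_k^\top\mathbf v_k\|_{L_2}^2\ge cb_n^{-1}\|\mathbf v\|_2^2,\qquad\mathbf v\in\mathbb R^N. \tag{A.5}$$

Finally, (A4) provides constants $\kappa,f_0,f_1>0$ with $f_0\le f_e\le f_1$ on $[-2\kappa,2\kappa]$.

**Lemma A.2** *In the setting of Theorem 3.1, both $\|\tilde{\boldsymbol\gamma}-\boldsymbol\gamma^0\|_2$ and $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0\|_2$ are $O_p(\delta_n)$. Moreover, with probability tending to one,*

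$$l(\boldsymbol\gamma)=l_0(\boldsymbol\gamma)+n\lambda_n\sum_{k>s}\|\boldsymbol\gamma_k\|_2\quad\text{for all }\boldsymbol\gamma. \tag{A.6}$$

**Proof of Lemma A.2.** Let $\Theta$ be the closed ball with center $\boldsymbol\gamma^0$ and radius $\kappa/K$. Let $\Omega$ be any nonrandom penalty as in Lemma A.1, possibly depending on $n$. For large $n$, (A.4) gives $|\Delta(\boldsymbol\gamma)|\le2\kappa$ on $\Theta$. The conditional density of $Y$ at $\boldsymbol\Pi^\top\boldsymbol\gamma$ is then $f_e(\Delta(\boldsymbol\gamma))\ge f_0$, so Lemma A.1 applies.

Let $F$ be the distribution function of $e$. The map $t\mapsto\rho(e-t)$ has derivative $2\{I(e<t)-\tau\}$ for $t\ne e$, and $\tau=F(0)$. Therefore

$$\phi(t):=\mathrm E\{\rho(e-t)-\rho(e)\}=2\int_0^t\{F(v)-F(0)\}\,dv\in[f_0t^2,f_1t^2],\qquad|t|\le2\kappa.$$

Since $\Delta(\boldsymbol\gamma)^2\ge\frac12\{\boldsymbol\Pi^\top(\boldsymbol\gamma-\boldsymbol\gamma^0)\}^2-\Delta(\boldsymbol\gamma^0)^2$, it follows from (A.4) and (A.5) that, on $\Theta$,

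$$\mathcal R(\boldsymbol\gamma)=\mathrm E\phi(\Delta(\boldsymbol\gamma))-\mathrm E\phi(\Delta(\boldsymbol\gamma^0))\ge cb_n^{-1}\|\boldsymbol\gamma-\boldsymbol\gamma^0\|_2^2-Cb_n^{-2r}.$$

As $N\approx b_n$, Lemma A.1 gives

$$\mathrm E\max_{\boldsymbol\gamma\in\mathcal M}\|\boldsymbol\gamma-\boldsymbol\gamma^0\|_2^2\le Cb_n\left(\frac{b_n}n+b_n^{-2r}\right)\le C\delta_n^2.$$

By Markov's inequality, $\mathcal M$ lies within distance $O_p(\delta_n)$ of $\boldsymbol\gamma^0$. In particular, it lies in the interior of $\Theta$ with probability tending to one. In that case $\mathcal M$ is the set of all minimizers of $l_0+\Omega$ over $\mathbb R^N$. Indeed, by convexity its points are global minimizers, and a global minimizer outside $\Theta$ would produce one on the boundary of $\Theta$.

Taking $\Omega=0$ proves the claim for $\tilde{\boldsymbol\gamma}$. For $k>s$, we then have $\|\tilde{\boldsymbol\gamma}_k\|_2=O_p(\delta_n)=o_p(\lambda_n)$. For $1\le k\le s$, (S1) and (A.3) give

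$$\|\tilde{\boldsymbol\gamma}_k\|_2\ge\|\boldsymbol\pi_k^\top\tilde{\boldsymbol\gamma}_k\|_{L_2}\xrightarrow{\,p\,}\|\alpha_k\|_{L_2}>0,$$

while $a\lambda_n\to0$. So, with probability tending to one, $\nu_k=\lambda_n$ for $k>s$ and $\nu_k=0$ for $1\le k\le s$. This is (A.6).

The penalty in (A.6) is nonrandom, convex and nonnegative, and it vanishes at $\boldsymbol\gamma^0$. Taking it as $\Omega$ proves the claim for $\hat{\boldsymbol\gamma}$. □

**Proof of Theorem 3.1 (a).** By Lemma A.2 and (A.3), $\|\hat\alpha_k\|_{L_2}\to\|\alpha_k\|_{L_2}>0$ in probability for $1\le k\le s$. It remains to treat $k>s$.

Let $\epsilon_n=(\delta_n\lambda_n)^{1/2}$, so that $\delta_n=o(\epsilon_n)$ and $\epsilon_n=o(\lambda_n)$. Let $\mathcal B$ be the open ball with center $\boldsymbol\gamma^0$ and radius $\epsilon_n$, and put

$$J_n=\#\{i\le n:|e_i|\le2K\epsilon_n\}.$$

For large $n$, $\mathrm EJ_n\le4Kf_1n\epsilon_n=o(n\lambda_n)$. By Markov's inequality and Lemma A.2, with probability tending to one we have $4KJ_n<n\lambda_n$, both estimators lie in $\mathcal B$, and (A.6) holds. We work on this event.

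For large $n$, (A.4) gives $|\Delta_i(\boldsymbol\gamma)|\le2K\epsilon_n$ on $\mathcal B$ for every observation $i$. If $|e_i|>2K\epsilon_n$, the $i$th residual therefore keeps its sign on $\mathcal B$, and the $i$th term of $l_0$ is affine there. Each of the other $J_n$ terms is $2K$-Lipschitz. Thus, on $\mathcal B$,

$$l_0(\boldsymbol\gamma)=\mathbf v^\top\boldsymbol\gamma+h(\boldsymbol\gamma)$$

for a vector $\mathbf v$ and a $2KJ_n$-Lipschitz function $h$. Since $\tilde{\boldsymbol\gamma}\in\mathcal B$ minimizes $l_0$, for small $t>0$ we have

$$0\le l_0(\tilde{\boldsymbol\gamma}-t\mathbf v)-l_0(\tilde{\boldsymbol\gamma})\le t\|\mathbf v\|_2\,(2KJ_n-\|\mathbf v\|_2).$$

Hence $\|\mathbf v\|_2\le2KJ_n$, and $l_0$ is $4KJ_n$-Lipschitz on $\mathcal B$.

Let $\boldsymbol\gamma^*$ agree with $\hat{\boldsymbol\gamma}$ in the blocks $k\le s$ and vanish in the others. Then $\boldsymbol\gamma^*\in\mathcal B$, because $\boldsymbol\gamma_k^0=\mathbf 0$ for $k>s$. By (A.6) and the inequality $\sum_{k>s}\|\hat{\boldsymbol\gamma}_k\|_2\ge\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma^*\|_2$,

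$$0\ge l(\hat{\boldsymbol\gamma})-l(\boldsymbol\gamma^*)\ge(n\lambda_n-4KJ_n)\,\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma^*\|_2 .$$

Therefore $\hat{\boldsymbol\gamma}=\boldsymbol\gamma^*$, that is, $\hat\alpha_k\equiv0$ for all $k>s$. □

**Proof of Theorem 3.1 (b).** By (A.3) and Lemma A.2,

$$\|\hat\alpha_k-\alpha_k\|_{L_2}=O_p\big(b_n^{-1/2}\delta_n+b_n^{-r}\big)=O_p\big(n^{-r/(2r+1)}\big),\qquad k=0,1,\dots,s. \qquad\square$$
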